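# What Do Hash-Bin Perturbations Sample? Sharp Thresholds and Spurious Transfer Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The transfer entropy (TE) estimator of Garg et al. (2022) is regularized with Dirichlet(α) convex combinations of the points in each hashcode bin. Its analysis treats these combinations as histogram samples. We ask for which α they actually follow the data distribution. For $m$ uniform points in any convex bin of any dimension $d$, we prove that the expected total variation error is $\min\{1,\ \alpha m\log(ed)+m^{-\alpha m/d}\}$, up to absolute constants. We also find the exact critical profile. In high dimension it is the extinction probability of a Poisson branching process, with a phase transition at $\alpha m\log m=d$. In fixed dimension, the error formula and the profile extend to arbitrary densities on a cube and to learned hash functions. Finally, a constant α can erase all TE, or create $\frac d2\log(1+\alpha)$ nats of it between independent white noises.

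## 1 INTRODUCTION

Transfer entropy measures how much the past of one time series helps to predict another (Schreiber, 2000). Garg et al. (2022) estimate it from the likelihoods of two discriminators. To prevent overfitting, they hash the data into bins and train on random convex combinations of the points in each bin. The weights are Dirichlet(α), with $\alpha=0.1$ in their experiments.

Their consistency proof needs the perturbed law to converge to the data law in total variation. It obtains this from a theorem on histograms (Lugosi and Nobel, 1996). But a Dirichlet average is not uniform on its bin. With large α it stays near the bin mean, and with small α it stays near a data point. Is there any α in between for which it behaves like a histogram sample?

We show that there is. For a bin with $m$ points in fixed dimension, the window is exactly

$$\frac1{m\log m}\ \ll\ \alpha\ \ll\ \frac1m .$$

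Its lower edge is not explained by copying alone. Perturbations also gather near the segments, triangles and higher simplices spanned by the data, and each contributes to the limiting error.

Sec. 2 gives the setting and earlier work. Sec. 3 describes the perturbed law, and Sec. 4 computes its effect on TE. All proofs are in Appendix A.

## 2 BACKGROUND & RELATED WORKS

A window $z=(y,\boldsymbol y,\boldsymbol x)\in[0,1]^d$ contains the present value of the target series and $t\ge1$ past values of each series, so $d=2t+1$. The TE of a law $p$ is $\mathcal T(p)=I_p(y;\boldsymbol x\mid\boldsymbol y)$. The results of Sec. 3 hold for every $d\ge1$.

We use the setting of the proofs of Garg et al. The windows $Z_1,\dots,Z_n$ are i.i.d. with density $p$, whole windows are perturbed, and the $H$ hash bits are indicators of halfspaces. A *bin* is a nonempty set consisting of all points of the cube with a given code. Bins are convex.

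Suppose that bin $B$ contains $n_B$ data points, and put $w_B=n_B/n$. Given the data, let $G_B$ be the law of

$$\bar Z=\sum_{i:Z_i\in B}W_iZ_i,\qquad W\sim\mathrm{Dir}(\alpha_B,\dots,\alpha_B).$$

The perturbed law is $g=\sum_Bw_BG_B$. Algorithm 1 of Garg et al. takes $\alpha_B=\alpha$ in all bins. We write $\mathrm{TV}(\mu,\mu')=\sup_O|\mu(O)-\mu'(O)|$.

### 2.1 RELATED WORKS: INTERPOLATED DATA

Dickey et al. (1989) proposed a rescaled Dirichlet average of a sample as a distribution estimate. Unscaled averages are used in MultiMix (Venkataramanan et al., 2023), to which our one-bin model also corresponds. For a fixed base measure, Dirichlet means converge weakly to that measure as the concentration vanishes (Letac and Piccioni, 2014). Weak convergence cannot detect the lower edge of our window.

For the pairwise method SMOTE, Sakho et al. (2026) prove convergence of the law averaged over the sample, and quantify its tendency to copy. Ahmad et al. (2025) bound its error over Lipschitz test functions. Ma et al. (2026) assume total variation accuracy of a generator, and note that SMOTE need not have it. We know of no earlier total variation threshold for Dirichlet averages conditional on the sample.

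There are also thresholds for the support of $G_B$. The convex hull of $e^{O(d)}$ random points fills most of a cube (Dyer et al., 1992) or a simplex (Frieze et al., 2020). We will see that matching the distribution takes $e^{\Omega(d\log d)}$ points, in every convex body.

Our upper bound adapts the truncated second moment method used for soft covering (Han and Verdú, 1993). The Gaussian limit in Appendix A.4 is a relative of the one for B-splines (Curry and Schoenberg, 1966).

## 3 THE PERTURBED DISTRIBUTION

### 3.1 GENERATING PERTURBATIONS VIA STICK BREAKING

Consider one bin with $m$ points and empirical measure $\mu$, and put $\theta=\alpha m$. Let $E_1,E_2,\dots$ be independent standard exponentials. Set

$$U_j=e^{-E_j/\theta},\qquad R_0=1,\qquad R_k=U_1\cdots U_k .$$

Independently, draw uniform indices $J_k\in\{1,\dots,m\}$ and put $V_k=Z_{J_k}$. The construction of Sethuraman (1994) gives

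$$\bar Z\overset{\rm law}=\sum_{k\ge1}(R_{k-1}-R_k)V_k. \tag{1}$$

For small θ, the $R_k$ decay quickly. Given $V_1,\dots,V_k$, the point $\bar Z$ lies in a box with sides of order $R_1,\dots,R_{k-1},R_k,\dots,R_k$. The product of these sides is

$$R_1\cdots R_{k-1}R_k^{d-k+1}=e^{-T_k/\theta},\qquad T_k=\sum_{j=1}^k(d-j+1)E_j. \tag{2}$$

There are only $m^k$ choices of $V_1,\dots,V_k$. Such boxes should therefore fail to cover the bin when $T_k>k\theta\log m$. This motivates the profile

$$\Phi_d(\lambda)=\mathbb P\big(T_k>k\lambda\text{ for some }k\le d\big).$$

For example, $\Phi_1(\lambda)=e^{-\lambda}$ and $\Phi_2(\lambda)=e^{-\lambda/2}+e^{-3\lambda/2}-e^{-2\lambda}$.

### 3.2 THEORETICAL ANALYSIS

Let ν be uniform on a convex body $K\subset\mathbb R^d$. Draw $m$ independent points from ν, and let $G$ be the conditional law of their Dirichlet(α) average. Put $\Delta=\mathbb E\,\mathrm{TV}(G,\nu)$.

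**Theorem 1.** *For all $d,K,m,\alpha$, with $\theta=\alpha m$,*

$$\Delta\asymp\min\{1,\ \theta\log(ed)+m^{-\theta/d}\}. \tag{3}$$

*If $\theta\le1$, then also*

$$|\Delta-\Phi_d(\theta\log m)|\le C\theta\log(ed/\theta). \tag{4}$$

*All constants are absolute.*

Since the constants do not depend on $d$, the lag may grow with the sample. Let $\mathrm{ext}(a)$ be the smallest root in $[0,1]$ of $s=e^{-a(1-s)}$. This is the extinction probability of a branching process with Poisson($a$) offspring. It equals 1 exactly when $a\le1$.

**Corollary 1.** *Let $\kappa=\max\{1,\ \log m/(d\log(ed))\}$.*

*(i) Uniformly over convex bodies, $\inf_\alpha\Delta\asymp(1+\log\kappa)/\kappa$.*

*(ii) If $d\to\infty$, $\kappa\to\infty$ and $(\alpha m\log m)/d\to a<\infty$, then $\Delta\to\mathrm{ext}(a)$.*

Thus, with the best α, reaching a small error δ takes $\exp\Theta\big(d\log(ed)\,\delta^{-1}\log\delta^{-1}\big)$ points in the bin.

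We now return to the full algorithm. A *design* consists of $H\ge1$ halfspaces and a number $\alpha_B>0$ for each bin. Let $p_B$ be $p$ conditioned on $B$, and let $\nu_B$ be uniform on $B$. Define

$$b=\sum_Bp(B)\,\mathrm{TV}(p_B,\nu_B),\qquad \varepsilon_n=\sqrt{H^d\log n/n},\qquad \eta=b+\varepsilon_n .$$

Here $b$ is the usual histogram bias. Put $\theta_B=\alpha_Bn_B$ and $\rho_B=\min\{1,\theta_B+n_B^{-\theta_B/d}\}$. Let $\omega(\theta)=\theta\log(e/\theta)$ for $\theta\le1$, and $\omega(\theta)=1$ otherwise.

**Theorem 2.** *Let $p$ be any density on $[0,1]^d$ and let $n\ge3$. With probability at least $1-n^{-2}$, simultaneously for all designs with $H$ halfspaces,*

$$c\sum_Bw_B\rho_B-C\eta\ \le\ \mathrm{TV}(g,p)\ \le\ C\sum_Bw_B\rho_B+C\eta,$$

$$\Big|\mathrm{TV}(g,p)-\sum_Bw_B\Phi_d(\theta_B\log n_B)\Big|\le C\sum_Bw_B\,\omega(\theta_B)+C\eta .$$

*The constants $c,C>0$ depend only on $d$.*

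Both the hash functions and the $\alpha_B$ may therefore be learned from the data. The condition $2^H/n\to0$ of Garg et al. implies $\varepsilon_n\to0$. If bin diameters tend to zero in $p$-probability, then $b\to0$, by $L^1$ approximation of $p$ with a continuous function.

**Corollary 2.** *Fix $d$ and suppose that $\eta\to0$ almost surely. Then, almost surely, $\mathrm{TV}(g,p)\to0$ if and only if, for every $\delta>0$, the fraction of the data lying in bins with*

$$\frac1{\delta\,n_B\log n_B}<\alpha_B<\frac{\delta}{n_B}$$

*tends to one. Moreover, every design eventually satisfies $\mathrm{TV}(g,p)\ge c\frac{\log\log n}{\log n}-C\eta$.*

**Remark.** If every occupied bin holds at least a fixed power of $n$ points, then $\theta_B=d\log\log n_B/\log n_B$ attains this rate up to $O(\eta)$. No constant α is consistent.

## 4 EVALUATION OF TRANSFER ENTROPY

We evaluate the idealized estimator in the theory of Garg et al., where each discriminator is optimized and scored under $g$.

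### 4.1 EVALUATION WITH BOUNDED DISCRIMINATORS

Their variance bound assumes $|\log q|\le Q$ for some $Q>0$. Taking infima over all such conditional densities on $[0,1]$, define

$$\mathcal T_Q(g)=\inf_q\mathbb E_g[-\log q(y\mid\boldsymbol y)]-\inf_q\mathbb E_g[-\log q(y\mid\boldsymbol y,\boldsymbol x)].$$

**Proposition 1.** *Fix $d$ and $Q$.*

*(i) If the two conditionals of $p$ obey the bound $Q$, then $|\mathcal T_Q(g)-\mathcal T(p)|\le4Q\,\mathrm{TV}(g,p)$.*

*(ii) If α is constant and $H^{3d}/n\to0$, then $\mathcal T_Q(g)\to0$ for every $p$.*

So the estimator is consistent in the window of Corollary 2. With constant α and $2^H/n\to0$, it reports no transfer whatever the truth.

### 4.2 EVALUATION ON WHITE NOISE

Unrestricted discriminators return $\mathcal T(g)$, which can err in the other direction.

**Theorem 3.** *Fix α and $d=2t+1$. Let $p$ be uniform, so that $\mathcal T(p)=0$. Hash by the regular grid with $N^d$ bins, where $N\to\infty$ and $N^d\log n/n\to0$. Then*

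$$\mathcal T(g)\to\frac d2\log(1+\alpha)\quad\text{in probability}.$$

The choice $N=\lfloor\log n/(2d)\rfloor$ satisfies the growth conditions of Garg et al. The spurious TE is linear in the lag.

## 5 CONCLUSIONS

Dirichlet perturbations imitate a histogram only in a window of α whose endpoints differ by a logarithmic factor. We found this window, the profile at its lower edge, and the best attainable error in every dimension. These results concern independent windows and optimal discriminators. They do not rule out a useful regularizing effect of constant α on models of limited capacity, but the histogram argument cannot account for one.

## A THEORETICAL PROOFS

### A.1 PRELIMINARIES

Constants in A.1 and A.2 are absolute unless marked otherwise. Write $\lambda=\theta\log m$, $\Phi=\Phi_d(\lambda)$ and $L=ed/\theta$.

**Geometry.** The problem is affine invariant. By John's theorem, we may assume that $K$ contains the unit ball and lies in the ball of radius $d$. Hence $d^{-d}\le\mathrm{vol}\,K\le(2d)^d$. We use two facts.

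- **(G1)** A slab of half-width $s$ has ν-mass at most $ds$. Indeed, $K$ has width at least 2, so the double cone over a section of area $a$ gives $\mathrm{vol}\,K\ge2a/d$.
- **(G2)** If $V\sim\nu$ and $V'\in K$ are independent, the law of $(1-u)V+uV'$ is within $du$ of ν in TV. Indeed, given $V'$, it is uniform on a subset of $K$ of relative volume $(1-u)^d$.

**Weights.** The density of $U_j$ is $\theta u^{\theta-1}\le\theta/u$. Therefore

$$\mathbb E\min(1,aU_j)\le\theta(1+\log_+a). \tag{5}$$

If $\theta\le1$, then $\mathbb P(U_j>1-s)\le s$. The density of $(R_1,\dots,R_k)$ is

$$f_k(r)=\frac{\theta^kr_k^\theta}{r_1\cdots r_k},\qquad 1>r_1>\dots>r_k>0. \tag{6}$$

**The profile.** Put $M=\max_{k\le d}(T_k-k\lambda)$, so that $\Phi=\mathbb P(M>0)$. Since $M$ is $dE_1$ plus an independent variable,

$$\mathbb P(M>a+\delta)\ge e^{-\delta/d}\,\mathbb P(M>a)\qquad(\delta\ge0). \tag{7}$$

In particular $e^{-s}\Phi_d(\lambda)\le\Phi_d(\lambda+s)\le\Phi_d(\lambda)$ for $s\ge0$, so $\Phi_d$ is 1-Lipschitz.

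As $d$ grows, $T_k/d$ increases to $E_1+\dots+E_k$. Hence $\Phi_d(ad)$ increases to the probability that $\Pi(ak)<k$ for some $k\ge1$, where Π is a unit-rate Poisson process. The walk $1+\Pi(ak)-k$ is the exploration walk of a Poisson($a$) branching process. Thus

$$\Phi_d(ad)\uparrow\mathrm{ext}(a). \tag{8}$$

The slope of the generating function at its smallest fixed point is $a\,\mathrm{ext}(a)\le1$. So $\mathrm{ext}(a)=e^{-a+a\,\mathrm{ext}(a)}\le e^{1-a}$. Using the term $k=1$ for the lower bound, we get

$$m^{-\theta/d}\le\Phi\le e\,m^{-\theta/d}. \tag{9}$$

### A.2 ERROR IN ONE BIN

Let $A$ be the matrix with columns $A_j=V_{j+1}-V_j$, $j\le d$, and let $r=(R_1,\dots,R_d)$. Let $\tilde G$ be the law, given the data, of

$$\tilde Z=V_1+Ar=\sum_{k\le d}(R_{k-1}-R_k)V_k+R_dV_{d+1}.$$

Let $h_j$ be the distance from $V_{j+1}$ to the affine hull of the other points among $V_1,\dots,V_{d+1}$. The inverse of the matrix with columns $V_{j+1}-V_1$ has rows of norm $1/h_j$. Passing to $A^{-1}$ multiplies this inverse by a triangular matrix of ones, so $\|A^{-1}\|\le d^{3/2}/\min_jh_j$. We set $\|A^{-1}\|=\infty$ for singular $A$.

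By (G1), the bound

$$\mathbb P(\|A^{-1}\|>s)\le d^4/s+\beta\qquad(s>0) \tag{10}$$

holds in each of these cases:

- with $\beta=0$, if the $V_k$ are i.i.d. from ν;
- with $\beta=d^2/m$, if we average over a sample from ν, since this bounds the chance of a repeated index;
- with $\beta=d\sup_{\text{slabs}}|\mu-\nu|$, for fixed data.

**Lemma 1 (truncation).** *Let $\theta\le1$. For fixed data satisfying (10), $\mathrm{TV}(G,\tilde G)\le C\theta\log(ed)+\beta$. For a sample from ν, the same bound holds in expectation with $\beta=d^2/m$.*

*Proof.* By (1), $\bar Z=V_1+A(r+R_du)$, where $u=U_{d+1}A^{-1}(V'-V_{d+1})$. Here $V'\in K$ is the normalized tail of the series, and $u$ is independent of $r$.

Fix $u$ with $s=|u|\le1/(5d)$. The map $r\mapsto r'=r+r_du$ has determinant $1+u_d$. It multiplies each coordinate by a factor in $[1-s,1+s]$. With probability at least $1-2ds$, all of $U_1,\dots,U_d$ are below $1-2s$. In that case $r'$ lies in the region of (6), and

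$$(1+u_d)f_d(r')\ge(1-s)^2(1+s)^{-d}f_d(r)\ge(1-(d+2)s)f_d(r).$$

So the laws of $r$ and $r'$ are within $5ds$ in TV. For larger $s$ this bound is trivial.

Now $|u|\le2d\|A^{-1}\|U_{d+1}$. By (5), the distance given $V_1,\dots,V_{d+1}$ is at most

$$\min\{1,\ \theta(1+\log_+(10d^2\|A^{-1}\|))\}.$$

Integrating the tail bound (10) proves the lemma. ∎

**Lemma 2 (covering).** *For $\theta\le1$ and any $m$ points of $K$, $\mathrm{TV}(G,\nu)\ge L^{-C\theta}\Phi-2\theta$.*

*Proof.* For each $k\le d$, there is $V''\in K$ with

$$\bar Z=V_1+\sum_{j<k}R_jA_j+R_k(V''-V_k). \tag{11}$$

Choose an orthonormal basis, depending on $V_1,\dots,V_k$, whose first $j$ vectors have $A_j$ in their span for each $j<k$. In this basis, coordinate $i$ of $\bar Z-V_1$ has absolute value at most $2d^2R_{\min(i,k)}$. Round each $R_j$ up to a power of $e$. By (2), this places $\bar Z$ in a box of volume at most $(4ed^2)^de^{-T_k/\theta}$.

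With probability at least $1-\theta$, we have $E_1+\dots+E_d\le d/\theta$. Each rounded $R_j$ then has at most $1+d/\theta^2\le L^2$ possible values. So at most $m^kL^{2d}$ boxes arise at level $k$.

Let $O$ be the union, over $k\le d$, of those boxes whose volume is at most $(4ed^2)^dm^{-k}L^{-C_1d}$. For a large absolute $C_1$, we have $\nu(O)\le\theta$. On the other hand, by (7),

$$G(O)\ge\mathbb P(M>C_1\theta d\log L)-\theta\ge L^{-C_1\theta}\Phi-\theta.\qquad∎$$

**Lemma 3 (smoothing).** *For $\theta\le1$ and a sample from ν,*

$$\mathbb E\,\mathrm{TV}(\tilde G,\nu)\le\Psi(m,\theta):=L^{C_0\theta}\Phi+4\theta\log(ed).$$

*Proof.* We choose the absolute constant $C_0\ge2$ at the end. If $m\le L^{C_0d}$, then $\Psi\ge1$ by (9). So assume $m>L^{C_0d}$.

Call a draw *good* if all of the following hold:

- the entries of $J=(J_1,\dots,J_{d+1})$ are distinct;
- $\|A^{-1}\|\le L^4$;
- $U_j\le1-1/L$ for all $j\le d$;
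- $M\le-C_0\theta d\log L$.

By (7) and (10), a draw is bad with probability at most $3\theta+L^{C_0\theta}\Phi$. By (2), a good draw satisfies

$$\frac1{r_1\cdots r_{k-1}r_k^{d-k+1}}\le m^kL^{-C_0d}\qquad(1\le k\le d). \tag{12}$$

Given the data and $J$, let $\gamma_J$ be the sub-probability density of $\tilde Z$ on good draws. Let $\gamma=m^{-d-1}\sum_J\gamma_J$. The measure $\mathbb E\gamma$ is dominated by the law of $\tilde Z$ with i.i.d. $V_k\sim\nu$. By (G2) and (5), that law is within $\theta\log(ed)$ of ν. Hence

$$\mathbb E\,\mathrm{TV}(\tilde G,\nu)\le\mathbb P(\text{bad})+\theta\log(ed)+\mathbb E\|\gamma-\mathbb E\gamma\|_1 .$$

More precisely, the first three conditions fail with total probability at most $d^2/m+d^4/L^4+d/L\le\theta$. It therefore suffices to prove $\mathbb E\|\gamma-\mathbb E\gamma\|_1\le\theta$.

Fix two tuples $J,J'$, each with distinct entries. Let $k\le d$ be the largest number such that $J'_1,\dots,J'_k$ all occur in $J$. We claim that, for almost every $z$,

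$$\mathbb E[\gamma_{J'}(z)\mid Z_i,\ i\in J]\le\begin{cases}L^{2d},&k=0,\\ L^{Cd}\,m^kL^{-C_0d},&k\ge1,\end{cases} \tag{13}$$

where $C$ does not depend on $C_0$. In the proof of (13), $V_j=Z_{J'_j}$.

If $k=d$, change variables from $r$ to $\tilde Z$. The claim follows from $|\det A|\ge L^{-4d}$, (6) and (12).

If $k<d$, the index $J'_{k+1}$ is not in $J$. Condition on all data points except $V_{k+1}$. On good draws, the coefficient of $V_{k+1}$ in $\tilde Z$ is at least $r_k/L$, where $r_0=1$. For fixed $r$, integrating over $V_{k+1}$ thus gives a density at most $L^{2d}r_k^{-d}$. This settles $k=0$.

For $1\le k<d$, the representation (11) also holds for $\tilde Z$. So this density vanishes unless

$$\Big|z-V_1-\sum_{j<k}r_jA_j\Big|\le2dr_k .$$

On good draws, the first $k-1$ columns of $A$ have smallest singular value at least $L^{-4}$, and they do not involve $V_{k+1}$. Given $r_k$, the admissible $(r_1,\dots,r_{k-1})$ therefore have volume at most $(4dL^4r_k)^{k-1}$. By (6) and (12),

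$$f_k(r)\,r_k^{-d}\le m^kL^{-C_0d}\,\theta r_k^{\theta-1}\,r_k^{-(k-1)}.$$

Integrating over $r_1,\dots,r_{k-1}$ cancels the last factor. Integrating over $r_k$ then gives (13).

Disjoint tuples have zero covariance. For a given $J$, the proportion of $J'$ that meet it is at most $(d+1)^2/m$. The proportion with a given $k\ge1$ is at most $((d+1)/m)^k$. Since $\int\gamma_J\le1$, (13) gives

$$\int\mathrm{Var}\,\gamma(z)\,dz\le L^{Cd}\big(m^{-1}+L^{-C_0d}\big)\le2L^{(C-C_0)d}.$$

Apply Cauchy–Schwarz on $K$, whose volume is at most $L^d$, and take $C_0$ large. ∎

**Lemma 4 (shrinkage).** *For all $\theta>0$, $\Delta\ge c\min\{1,\theta\log(ed)\}$.*

*Proof.* If $m=1$, then $\Delta=1$. Let $m\ge2$. We bound $\mathrm{TV}(\mathbb EG,\nu)\le\Delta$ from below. The Dirichlet moments give

$$\mathbb E(1-|W|^2)=\Big(1-\frac1m\Big)\frac\theta{1+\theta}. \tag{14}$$

Let $\varphi(z)=|z-z_K|^2/(4d^2)$, where $z_K$ is the centroid. Then $0\le\varphi\le1$ on $K$, and $\nu(\varphi)\ge c(d)>0$ by (G1). Since $\mathbb E\varphi(\bar Z)=\nu(\varphi)\,\mathbb E|W|^2$, the lemma follows for $d$ below any absolute constant.

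For large $d$, make ν isotropic. Given $W$, the vector $\bar Z/|W|$ is then isotropic and log-concave. Guédon and Milman (2011) show that every such vector $Y$ satisfies

$$\mathbb P\big(\big||Y|-\sqrt d\big|\ge s\sqrt d\big)\le C\exp\big(-c\sqrt d\min(s,s^3)\big).$$

Take $s=d^{-1/12}$, so that this is at most $1/d$. Let $O$ be the centered ball of radius $(1-s)\sqrt d$. Then $\nu(O)\le1/d$. Put $D(W)=\mathbb P(\bar Z\in O\mid W)-\nu(O)$.

If $|W|^2\le1-4s$, then $D(W)\ge1/2$. We claim that this event has probability at least $c\min(1,\theta\log d)$. For $\theta>1$, this follows from (14). For $\theta\le1$, the event occurs whenever $J_1\ne J_2$, $8s\le U_1\le1/2$ and $U_2\le1/2$, because then $\max_iW_i\le1-4s$. These conditions have probability at least $(1-(16s)^\theta)/8$, which proves the claim.

For every $W$ we have $W_{J_1}\ge1-U_1$, so (G2) gives $D(W)\ge-\min(1/d,\,dU_1)$. By (5), the expected negative part is at most $d^{-1}\min\{1,\theta(1+2\log d)\}$. For large $d$, this is less than half of our bound on the positive part. ∎

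**Proof of Theorem 1.** For $\theta\le1$, Lemmas 1–3 give

$$L^{-C\theta}\Phi-2\theta\le\Delta\le L^{C_0\theta}\Phi+C\theta\log(ed). \tag{15}$$

The term $d^2/m$ from Lemma 1 is absorbed: either $m\ge L^2$ and it is at most θ, or the right side is at least 1 by (9).

If $\theta\log L\le1$, then (15) gives (4). Otherwise (4) is trivial.

If $\theta\log(ed)\ge1$, then (3) is Lemma 4. Otherwise $L^\theta\le e^2$, so (15) gives $\Delta\le C(\Phi+\theta\log(ed))$ and $\Phi\le C(\Delta+\theta)$. Lemma 4 and (9) now give (3). ∎

**Proof of Corollary 1.** For (i), put $s=\theta\log(ed)$ in (3). If $\kappa>1$, the minimum of $s+e^{-\kappa s}$ is $(1+\log\kappa)/\kappa$. If $\kappa=1$, the right side of (3) equals 1.

For (ii), the error in (4) tends to zero. The convergence in (8) is locally uniform by Dini's theorem. ∎

### A.3 CONSISTENCY WITH LEARNED HASH CODES

**Proof of Theorem 2.** Constants now depend on $d$. We may assume $\varepsilon_n\le1$. Let $p_n$ be the empirical measure of the sample, and $\mu_B$ that of the points in $B$.

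*Step 1: uniform deviations.* Call a set *quadratic* if it has the form $\{P\ge0\}$ for a polynomial $P$ of degree at most two. Let $\mathcal A$ consist of the sets $\bigcup_B(B\cap S_B)$, where $B$ runs over the bins of some $2H$ halfspaces and each $S_B$ is quadratic.

There are at most $CH^d$ bins, so $\mathcal A$ has at most $n^{CH^d}$ traces on $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996) gives, with probability at least $1-n^{-2}/2$,

$$\sup_{\mathcal A}|p_n-p|\le C\varepsilon_n. \tag{16}$$

Assume (16). Bins of zero volume have total weight $O(\varepsilon_n)$, and we omit them from sums involving $\nu_B$. Let $\delta_B=\sup_S|\mu_B(S)-\nu_B(S)|$ over quadratic $S$. Grouping the bins by the sign of their deviation in (16) gives

$$\sum_B|w_B-p(B)|\le C\varepsilon_n,\qquad\sum_Bw_B\delta_B\le C\eta. \tag{17}$$

Each $G_B$ is carried by $B$. Hence

$$\mathrm{TV}(g,p)=\sum_Bw_B\mathrm{TV}(G_B,\nu_B)+O(\eta). \tag{18}$$

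The same holds for $\tilde g=\sum_Bw_B\tilde G_B$.

*Step 2: lower bounds.* Put $B$ in John's position and take φ as in Lemma 4. Let $\bar z$ be the mean of $\mu_B$. Integrating over level sets gives $\mu_B(\varphi)\le\nu_B(\varphi)+\delta_B$ and $\varphi(\bar z)\le\delta_B^2$. The Dirichlet moments give

$$G_B(\varphi)=\frac{\mu_B(\varphi)+\theta_B\varphi(\bar z)}{1+\theta_B}.$$

So $\mathrm{TV}(G_B,\nu_B)\ge c\min(1,\theta_B)-\delta_B$. Lemma 2 also applies when $\theta_B\le1$, since it holds for arbitrary points. With (9), (17) and (18), these prove both lower bounds.

*Step 3: a fixed design.* For the upper bounds, treat the $\theta_B$ as the parameters of the design. Replace each $\theta_B\notin[1/n,1]$ by 0, with the conventions $\tilde G_B=\mu_B$ and $\Psi(m,0)=1$. For such a design $D$, put

$$F(D)=\mathrm{TV}(\tilde g,p)-\sum_Bw_B\Psi(n_B,\theta_B).$$

This depends on the halfspaces only through the codes of the data points. It has two stability properties.

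First, adding or deleting a point changes $n_B\tilde G_B$ by at most $C$ in norm, because $\tilde Z$ uses only $d+1$ draws. It changes $n_B\Psi(n_B,\theta_B)$ by at most $C$, because $\Phi_d$ is Lipschitz. So moving or recoding one point changes $F$ by at most $C/n$.

Second, rounding all $\theta_B$ to multiples of $n^{-2}$ changes $F$ by at most $C/n$. Indeed, exponential laws of rates $\theta\le\theta'$ are within $(\theta'-\theta)/\theta$ in TV. Also, Ψ is $C\log n$-Lipschitz in θ on $[1/n,1]$.

Now fix $D$ independently of the data. Given the counts, the points in $B$ are i.i.d. from $p_B$. Couple each optimally with a point from $\nu_B$. Lemma 3 then gives

$$\mathbb E[\mathrm{TV}(\tilde G_B,\nu_B)\mid n_B]\le\Psi(n_B,\theta_B)+(d+1)\mathrm{TV}(p_B,\nu_B).$$

Also $\mathbb E\sum_B|w_B-p(B)|\le C\varepsilon_n$. So $\mathbb EF(D)\le C(b(D)+\varepsilon_n)$, and McDiarmid's inequality gives

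$$\mathbb P\big(F(D)>C(b(D)+\varepsilon_n)+s\big)\le e^{-cns^2}. \tag{19}$$

*Step 4: all designs.* Halfspaces have a $1/n$-net of size $n^C$ for the distance $p(\cdot\,\triangle\,\cdot)$ (Haussler, 1995). Classify $H$-tuples of halfspaces by their nearest net elements. From each class, pick a representative whose bias $b$ is within $1/n$ of the infimum over the class.

The representatives, with all choices of rounded parameters, form at most $n^{CH^d}$ designs. By (19), all of them satisfy $F\le C(b+\varepsilon_n)$ with probability at least $1-n^{-2}/2$.

Given any design, transfer its rounded parameters to its representative code by code, using 0 for new codes. The set where the two codes differ belongs to $\mathcal A$ and has $p$-mass at most $2H/n$. By (16), it contains at most $Cn\varepsilon_n$ data points. Stability now gives $F(D)\le C\eta$ for every design.

Apply (18) to $\tilde g$. Bins with parameter 0 contribute $w_B$ to both terms of $F$ and cancel. For the other bins, use Lemma 1 with $\beta=d\delta_B$, and then (17). This gives

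$$\sum_{1/n\le\theta_B\le1}w_B\mathrm{TV}(G_B,\nu_B)\le\sum_{1/n\le\theta_B\le1}w_B\big(\Psi(n_B,\theta_B)+C\theta_B\big)+C\eta .$$

Each bracket is at most $C\rho_B$, and at most $\Phi_d(\theta_B\log n_B)+C\omega(\theta_B)$.

For the remaining bins, use $\mathrm{TV}\le1$. If $\theta_B>1$, then $\rho_B=\omega(\theta_B)=1$. If $\theta_B<1/n$, then $\rho_B$ and $\Phi_d(\theta_B\log n_B)$ are at least $1-\log n/n$, by (9). Both upper bounds now follow from (18). ∎

**Proof of Corollary 2.** By Borel–Cantelli, the bounds of Theorem 2 hold for all large $n$. The stated condition is equivalent to $\sum_Bw_B\rho_B\to0$. For the last claim, $n_B\le n$ gives

$$\rho_B\ge\inf_{\theta>0}\min\{1,\theta+n^{-\theta/d}\}\ge c\log\log n/\log n.\qquad∎$$

### A.4 BIAS OF THE ESTIMATOR

**Proof of Proposition 1.** For (i), replacing $g$ by $p$ changes each infimum by at most $2Q\,\mathrm{TV}(g,p)$. Also $\mathcal T_Q(p)=\mathcal T(p)$, by Gibbs' inequality.

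For (ii), the $y$-coordinate under $G_B$ has variance at most $1/(\alpha n_B)$. Let $I\subset[0,1]$ be the union of the intervals of radius $(\alpha n)^{-1/3}$ around the bin means of $y$. Counting bins and using Chebyshev's inequality, both $|I|$ and $g(y\notin I)$ are at most $CH^d(\alpha n)^{-1/3}\to0$.

Take the density equal to $e^Q$ on $I$ and constant elsewhere. For large $n$ it is admissible in both infima, and its loss tends to $-Q$. No admissible density has loss below $-Q$. So both infima tend to $-Q$. ∎

**Proof of Theorem 3.** Put $m=n/N^d$, so that $m/\log n\to\infty$. In each bin, let $\xi_i=\sqrt{12}\,N(Z_i-\text{center of the bin})$. These vectors are bounded and centered, with identity covariance. By Chernoff and Hoeffding bounds and a union bound, $n_B/m\to1$ and the empirical covariance of the $\xi_i$ tends to $I$, uniformly over bins, in probability.

Use the local coordinate $u=\sqrt m\sum_iW_i\xi_i$. Given the data, its mean in $B$ is $\zeta_B=\sqrt m\,\bar\xi$, where $\bar\xi$ is the bin average. Fix a nonempty set σ of coordinates.

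*Step 1: a local limit in each bin.* Write $W_i=\Gamma_i/\Gamma$, where the $\Gamma_i$ are independent Gamma(α) variables with sum Γ. Put $a_i=((\xi_i-\bar\xi)_\sigma,1)$ and

$$Y=(\alpha n_B)^{-1/2}\sum_i(\Gamma_i-\alpha)a_i .$$

The $a_i$ are bounded and $n_B^{-1}\sum_ia_ia_i^\top\to I$. Given the data, $Y$ is therefore asymptotically standard normal, by Lyapunov's theorem. By concavity of $\log(1+x)$, its characteristic function has modulus

$$\prod_i\Big(1+\frac{\langle s,a_i\rangle^2}{\alpha n_B}\Big)^{-\alpha/2}\le\Big(1+\frac{C|s|^2}{\alpha n_B}\Big)^{-c\alpha n_B}.$$

The right side decreases in $n_B$ and is eventually integrable. By Fourier inversion, $Y$ has a continuous density that converges uniformly to the standard normal density. The same holds for its last coordinate.

Since $W$ is independent of Γ, we may condition on that last coordinate being zero. The other coordinates then equal $\sqrt{\alpha n_B/m}\,(u-\zeta_B)_\sigma$. So the density of $u_\sigma$ is within $o(1)$ of that of $\mathcal N(\zeta_{B,\sigma},I/\alpha)$, uniformly over bins. This holds in supremum norm, and hence in $L^1$ by Scheffé's lemma.

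*Step 2: marginals.* If σ is a proper subset of the coordinates, each cell of the projected grid mixes $N^{d-|\sigma|}\to\infty$ bins with asymptotically equal weights. Given the counts, the $\zeta_B$ are independent and asymptotically standard normal.

At each point, the mixture of the Gaussian densities from Step 1 thus has variance tending to zero. Its mean tends to the density of $\mathcal N(0,(1+1/\alpha)I)$. By Scheffé's lemma and Step 1, the density of $u_\sigma$ in a cell converges to this density in $L^1$, on average over cells and in probability.

*Step 3: entropies.* All these densities are uniformly bounded. Their second moments, averaged over cells, are bounded in probability by (14). Under these two conditions, $L^1$ approximation implies approximation of the average entropy. On a fixed ball, this follows from uniform continuity of $x\log x$. Outside it, use $|x\log x|\le Cx(1+|u|)+Ce^{-|u|/2}$ for bounded $x\ge0$.

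Each projected cell has probability $(1+o(1))N^{-|\sigma|}$. Undoing the scaling, the marginal $g_\sigma$ has differential entropy

$$h(g_\sigma)=\frac{|\sigma|}2\log\frac{2\pi e\,v_\sigma}{12m}+o_{\mathbb P}(1),\qquad v_\sigma=\begin{cases}1+1/\alpha,&|\sigma|<d,\\ 1/\alpha,&|\sigma|=d.\end{cases}$$

Finally,

$$\mathcal T(g)=h(y,\boldsymbol y)+h(\boldsymbol y,\boldsymbol x)-h(\boldsymbol y)-h(y,\boldsymbol y,\boldsymbol x).$$

The first three terms are proper marginals, and their signed dimensions sum to $(t+1)+2t-t=d$. Therefore

$$\mathcal T(g)\to\frac d2\log\frac{1+1/\alpha}{1/\alpha}=\frac d2\log(1+\alpha).\qquad∎$$
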